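# The Probe Rank of a Derivative Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tucker tensor train Taylor series (T4S) fits a tensor train to directionally symmetric probes of each derivative tensor of a simulator. Its theory and benchmarks concern the ranks of that tensor. We ask what rank is needed to fit the probes. Through derivative order three the two ranks agree, and from order four on they can be far apart. We prove that the required rank lies between $w$ and $k\min(M,w)w^2$, where $k$ is the order, $M$ the output dimension, and $w$ the algebraic branching program width of the Taylor term. The upper bound is sharp up to a factor $k/(k-2)$. For a linear state equation with $n$ unknowns and affine parameter dependence, rank $(M+1)n^2$ gives zero loss at every order. For the Poisson equation on a grid with $n$ edges, rank $O(k^2n^2)$ suffices, although the derivative tensor generically has rank of order $n^{\lfloor k/2\rfloor}$. The same freedom makes fitting harder: at order four, even with infinite data, a minimizer may not exist, and deciding whether zero loss is attainable is NP-hard.

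## 1 Introduction

High-order Taylor surrogates for implicit maps are practical only if their derivative tensors can be compressed. The T4S method of Alger, Christierson, Chen and Ghattas (2026) does this by fitting a Tucker tensor train $T$ to the $k$th derivative $F$. The data are directionally symmetric probes, in which a single vector fills all input slots, or all but one. The train is not constrained to be symmetric. Instead, the loss compares the reverse probe of $F$ with the reverse probe of $T$ in each of the $k$ slots. The error bounds of that paper, its T3-SVD benchmark, and its account of when the method becomes expensive all refer to the ranks of $F$.

This paper asks whether those are the ranks that the loss requires. A small example shows that they need not be. Let $F$ be the symmetric tensor of the quartic $|x|^4$ on $\mathbb R^N$, and let

$$T(x_1,x_2,x_3,x_4)=\langle x_1,x_2\rangle\langle x_3,x_4\rangle. \tag{1}$$

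Every forward and reverse symmetric probe of $T$ equals that of $F$. Yet the middle rank of $T$ is $1$ and that of $F$ is $N(N+1)/2$. The two tensors define the same Taylor term, with the same derivatives, so $T$ is an exact surrogate that is far from the tensor it was fitted to.

It is well known that a polynomial can have nonsymmetric coefficient tensors of much lower rank than its symmetric one. This is the gap between algebraic branching programs (Nisan, 1991) and spaces of partial derivatives (Nisan and Wigderson, 1997), and it also appears in Volterra system identification (Batselier et al., 2017; Batselier, 2021). Those comparisons impose either no symmetry or full symmetry. The T4S loss imposes an intermediate condition which, to our knowledge, has not been studied. Our construction averages over cyclic shifts, a device used for translation-invariant matrix product states by Pérez-García et al. (2007).

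At order four the condition leads to Gram matrices of quartics (Choi et al., 1995). Our example without a minimizer parallels the ill-posedness of CP approximation (de Silva and Lim, 2008), and uses a degeneration of the kind found by Ballico et al. (2022) for the strength of quartics. The hardness proof uses the connection between slice rank and vertex covers (Sawin and Tao, 2016; Bläser et al., 2019).

### 1.1 Contributions

**A threshold at order four.** The loss controls all Tucker ranks and the tensor train ranks at edges $1$, $k-1$ and $k$ (Proposition 3). For $k\le3$ these are all the ranks. At order four with scalar output, the remaining rank is exactly a signed sum-of-squares length (Proposition 5).

**Sharp rank bounds.** The rank needed by the loss is polynomially equivalent to branching program width, for both exact and approximate fitting (Theorem 4). Under power law covariance decay alone, we determine the worst-case rank at every edge up to logarithms (Theorem 6).

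**Guarantees from simulator structure.** For linear state equations we obtain a rank bound independent of the order, the input dimension and the covariance (Theorem 7). For Poisson problems we prove that the loss can be made small at ranks where the derivative tensor cannot be approximated comparably well (Theorems 10 and 11).

**Ill-posedness and hardness.** At order four the bounded-rank problem can fail to have a minimizer (Theorem 13) and is NP-hard (Theorem 14).

## 2 Problem setting and probe rank

> **Probe rank problem.** Given a derivative tensor, how small can the ranks of a Tucker tensor train be if it reproduces all directionally symmetric forward and reverse probes of that tensor?

### 2.1 Setting

Let $f(x)=q(\theta_0+Cx)$, where $C$ is a covariance square root. The output $q$ depends on $\theta$ through a state equation $R(\theta,u)=0$, and $\partial_uR$ is invertible at the expansion point. Fix $k\ge2$ and put $F=D^kf(0):X^k\to Y$. Except in Theorems 6 and 11, $X=\mathbb R^N$ and $Y=\mathbb R^M$.

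For a multilinear map $T:X^k\to Y$, define

$$p_T(x)=T(x,\dots,x),\qquad T_l(x)v=T(x,\dots,x,v,x,\dots,x),$$

with $v$ in slot $l$. We write $p=p_F$.

For $1\le j\le k$, let $r_j(T)$ be the rank of the unfolding that separates the first $j$ inputs from the other inputs and the output. These are the minimal tensor train ranks of $T$ (Oseledets, 2011). Put $r(T)=\max_jr_j(T)$. We denote the induced norm by $\|\cdot\|$ and the Hilbert–Schmidt norm by $\|\cdot\|_{\rm HS}$.

### 2.2 The probe loss

Let $g$ be a standard Gaussian vector and $\Delta=T-F$. The *forward error* and the *probe loss* are

$$\Phi_0(T)=\mathbb E\|p_\Delta(g)\|^2,\qquad \Phi(T)=\Phi_0(T)+\sum_{l=1}^k\mathbb E\|\Delta_l(g)\|_{\rm HS}^2. \tag{2}$$

The loss of Alger et al. (2026, Section 5.3) uses normalized directions. By homogeneity, its expectation is $\Phi$ with the forward and reverse parts multiplied by positive constants depending on $N,M,k$. It therefore has the same zeros, and tends to zero along the same sequences. A zero of $\Phi$ has zero empirical loss on every data set.

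In infinite dimensions, $g$ is white noise and $T$ is required to have finite Tucker ranks.

**Definition 1 (Width and probe rank).** The *width* and the *probe rank* of $F$ are

$$w(F)=\min\{r(S):p_S=p\},\qquad \rho(F)=\min\{r(T):\Phi(T)=0\}.$$

Clearly $w(F)\le\rho(F)\le r(F)$. For $M=1$, the width is the least size of matrices of linear forms whose product is $p$. This is the homogeneous algebraic branching program width of $p$.

## 3 Preliminaries

**Cuts.** A train for $T$ is a path whose vertices are the $k$ inputs followed by the output, and whose $j$th edge has dimension $r_j(T)$. Separating any set of vertices from its complement gives a matrix. Its rank is at most the product of the dimensions of the edges that are cut. Applying a linear map to one side of the separation does not increase this rank.

**Gaussian inequalities.** Let $h$ be a polynomial map of degree at most $k$ and $A$ a symmetric $j$-linear map, both with values in a Hilbert space. Then

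$$\mathbb E\|Dh(g)\|_{\rm HS}^2\le k\,\mathbb E\|h(g)\|^2,\qquad \mathbb E\|A(g,\dots,g)\|^2\ge j!\,\|A\|_{\rm HS}^2. \tag{3}$$

Both follow from the Hermite expansion (Janson, 1997). If $h_i$ is the degree $i$ Hermite component of $h$, then $\mathbb E\|Dh\|_{\rm HS}^2=\sum_i i\,\mathbb E\|h_i\|^2$. The top Hermite component of $A(g,\dots,g)$ has squared norm $j!\|A\|_{\rm HS}^2$.

**Balanced tensors.** Call $T$ *balanced* if $T_1(x)=\dots=T_k(x)$ for all $x$. Any tensor invariant under a transitive group of permutations of its inputs is balanced.

**Lemma 2 (Zeros of the loss).** *We have $\Phi(T)=0$ if and only if $T$ is balanced and $p_T=p$. Every balanced $T$ satisfies $\Phi(T)\le2\Phi_0(T)$.*

*Proof.* Since $Dp_T=\sum_lT_l$, a balanced tensor has $T_l=Dp_T/k$. The first claim follows because $F$ is balanced. If $T$ is balanced, so is $\Delta$. The reverse terms in (2) then sum to $k^{-1}\mathbb E\|Dp_\Delta(g)\|_{\rm HS}^2$, which is at most $\Phi_0(T)$ by (3). ∎

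## 4 Rank bounds

We first identify the ranks of $F$ that a fitted train must respect. We then show that any train can be balanced at polynomial cost, and use the first result to prove that this cost is sharp. The last two subsections treat order four and power law covariances.

### 4.1 Ranks controlled by the loss

**Proposition 3 (Outer edges).** *For every $T$ and every $j\in\{1,k-1,k\}$, the $j$th unfolding of $F$ is within Hilbert–Schmidt distance $(\Phi(T)/(k-1)!)^{1/2}$ of a matrix of rank at most $r_j(T)$. The same holds for each Tucker matricization and the corresponding Tucker rank of $T$. In particular, $\rho(F)=r(F)$ for $k\le3$.*

*Proof.* Let $P_l$ symmetrize over the inputs other than $l$. Since $P_lF=F$, (3) gives

$$(k-1)!\,\|P_lT-F\|_{\rm HS}^2\le\mathbb E\|\Delta_l(g)\|_{\rm HS}^2\le\Phi(T).$$

The map $P_l$ acts on one side of the $l$th matricization, which for $l=1$ is the first unfolding. The map $P_k$ acts on one side of unfoldings $k-1$ and $k$, and the latter is the output matricization. In each case the rank does not increase. ∎

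Thus for $k\le3$, a small loss at given ranks certifies that $F$ itself is compressible at those ranks.

The proposition also lets us disregard Tucker ranks in upper bounds. Let $T$ be balanced, with symmetrization $G$. Applying the proposition with target $G$ shows that the Tucker subspaces of $G$ have dimension at most $r(T)$. Compose $T$ with the orthogonal projectors onto these subspaces. The result is balanced, has the same polynomial, and has all Tucker and tensor train ranks at most $r(T)$.

### 4.2 From width to probe rank: main theorem

**Theorem 4 (Probe rank is polynomially equivalent to width).** *Let $w\ge1$ and $m=\min(M,w)$.*

*(a) For every $F$,*
$$\inf_{r(T)\le kmw^2}\Phi(T)\le2\inf_{r(S)\le w}\Phi_0(S).$$

*(b) If $w(F)\le w$, then $\rho(F)\le kmw^2$.*

*(c) For all $k\ge3$ and $M\le w$, there is an $F$ with $w(F)\le w$ and $\rho(F)\ge(k-2)Mw^2$.*

*Proof.* Given $S$ with $r(S)\le w$, set

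$$T(x_1,\dots,x_k)=\frac1k\sum_{s=1}^kS(x_{s+1},\dots,x_k,x_1,\dots,x_s). \tag{4}$$

This tensor is cyclically invariant, hence balanced, and $p_T=p_S$. By Lemma 2, $\Phi(T)\le2\Phi_0(S)$.

In each summand, $x_1,\dots,x_j$ occupy a cyclic interval of the slots of $S$. An ordinary interval is separated from its complement by cutting at most two edges. An interval that wraps around requires three, one of which is the output edge, of dimension $r_k(S)\le m$. Each summand therefore has rank at most $mw^2$ at edge $j$. This proves (a) and (b).

For (c), let $p=X_kX_{k-1}\cdots X_1$, where the entries of the matrices are independent variables. Here $X_1$ is $w\times1$, $X_k$ is $M\times w$, and the others are $w\times w$. Then $w(F)\le w$.

The number $r_{k-1}(F)$ is the dimension of the span of the first partial derivatives of the components of $p$. For $2\le i\le k-1$,

$$\frac{\partial p[c]}{\partial X_i[a,b]}=(X_k\cdots X_{i+1})[c,a]\;(X_{i-1}\cdots X_1)[b].$$

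Each monomial of this nonzero polynomial determines $(i,a,b,c)$. These $(k-2)Mw^2$ derivatives are therefore linearly independent. Proposition 3 gives $\rho(F)\ge r_{k-1}(F)$. ∎

### 4.3 Order four

For a real quartic form $p$, let $\operatorname{sq}(p)$ be the least $r$ such that $p=\sum_{a=1}^r\pm q_a^2$ with quadratic forms $q_a$. A product of two quadratic forms is a difference of two squares.

**Proposition 5 (The middle rank is a sum-of-squares length).** *Let $k=4$ and $M=1$. The least value of $r_2(T)$ among the zeros of $\Phi$ is $\operatorname{sq}(p)$. Moreover, $\rho(F)\le\max(N,2w(F))$.*

*Proof.* Suppose $p=\sum_{a\le r}\pm q_a^2$, and let $Q_a$ be the symmetric bilinear form of $q_a$. The tensor $\sum_a\pm Q_a(x_1,x_2)Q_a(x_3,x_4)$ is balanced, has polynomial $p$, and has $r_2\le r$.

Conversely, let $\Phi(T)=0$ and put $K(x,z)=\Delta(x,x,z,z)$. The tensor $\Delta$ vanishes whenever three of its arguments agree. Hence $K(x,z+tx)=K(x,z)=K(x+tz,z)$ for all $t$, and

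$$K(x,z)=K(x+z,z)=K(x+z,-x)=K(z,-x)=K(z,x).$$

So $T(x,x,z,z)$ is a *symmetric* bilinear form in $x\otimes x$ and $z\otimes z$, of rank at most $r_2(T)$. Diagonalizing it and setting $z=x$ gives $\operatorname{sq}(p)\le r_2(T)$.

Finally, a train of rank $w$ writes $p$ as a sum of $w$ products of quadratic forms, so $\operatorname{sq}(p)\le2w(F)$. The other ranks never exceed $N$. ∎

The saving is not confined to special tensors. Split the variables into three nearly equal groups. Every quartic monomial contains two variables from one group, so every quartic is a sum of $N^2/6+O(N)$ products. Thus $\rho(F)\le N^2/3+O(N)$ always, while $r(F)=N(N+1)/2$ for almost every $F$.

### 4.4 Power law covariance

We next use only the hypotheses of Alger et al. (2026, Section 7). Let $X=\ell^2$ and $C=\operatorname{diag}(i^{-\beta})$, with $\sigma=\beta-\tfrac12>0$. Let $F=B(C\,\cdot,\dots,C\,\cdot)$, where $B$ is symmetric, takes values in a Hilbert space, and has $\|B\|\le1$.

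**Theorem 6 (Ranks under spectral decay alone).** *In the worst case over $B$, the following ranks are necessary and sufficient, simultaneously for $j=1,\dots,k$:*

$$r_j=\epsilon^{-j/(k\sigma)}\ \text{ for }\ \Phi_0\le\epsilon^2,\qquad\qquad r_j=\epsilon^{-1/\sigma}\ \text{ for }\ \Phi\le\epsilon^2.$$

*Both statements hold up to powers of $\log(1/\epsilon)$ and constants depending on $k$ and $\beta$.*

The proof is in Appendix A. The first rate comes from sorting each term of a hyperbolic cross expansion so that its low frequencies occupy the early slots.

The exponent $1/\sigma$, which Alger et al. obtain as an upper bound in the induced norm, is thus exact for their loss. The Taylor term itself needs polynomially smaller ranks at every edge but the last.

## 5 Derivatives of simulators

Theorem 4 is most useful when the width is small, and a state equation often forces this. The bounds of Section 5.1 assume nothing about $C$.

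### 5.1 Linear and quadratic state equations

**Theorem 7 (Rank independent of the order).** *Suppose $q=Hu$, where $u\in\mathbb R^n$ solves $A(\theta)u=b$ and $A$ is affine in $\theta$. For every $k$, $N$ and $C$,*

$$w(F)\le n,\qquad \rho(F)\le(M+1)n^2.$$

*Proof.* Put $A_0=A(\theta_0)$, $u_0=A_0^{-1}b$ and $K(x)=I-A_0^{-1}A(\theta_0+Cx)$. Then $K$ is linear and $f(x)=H(I-K(x))^{-1}u_0$. Hence $p=p_S$ for

$$S(x_1,\dots,x_k)=k!\,HK(x_k)\cdots K(x_1)u_0,$$

and $r(S)\le n$. Writing $K_i=K(x_i)$, the zero-loss tensor (4) is

$$T=(k-1)!\sum_{s=1}^kH\,(K_s\cdots K_1)(K_k\cdots K_{s+1})\,u_0.$$

Fix an edge $j$. The terms with $s>j$ depend on $x_1,\dots,x_j$ only through the matrix $K_j\cdots K_1$, and do so linearly. Their sum has rank at most $n^2$ at this edge.

Pair the terms with $s\le j$ with an output functional $\omega$. They depend on $x_{j+1},\dots,x_k,\omega$ only through $\omega\otimes(K_k\cdots K_{j+1})$, again linearly. Their sum has rank at most $Mn^2$. ∎

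No such bound holds for $r(F)$. The equations $u-x^Tv=1$, $v=xu$ have $n=N+1$ unknowns and give $u=1/(1-|x|^2)$. For $k=2j$, the derivative $F$ is a positive multiple of $\mathbb E\,g^{\otimes k}$. Its middle unfolding is the Gaussian Gram matrix of the monomials of degree $j$, so

$$r_j(F)=\binom{N+j-1}{j}.$$

This is unbounded in $k$ for $N\ge2$, and exponential in $n$ when $k=2n$.

For nonlinear equations, the corresponding question is equivalent to an open problem in algebraic complexity. A *quadratic simulator of size $n$* has $N\le n$ parameters, $n$ unknowns, a residual of degree at most two in $(\theta,u)$, and a scalar output linear in $u$. The classes VP and VBP consist of the polynomial families of polynomially bounded degree that have polynomial-size arithmetic circuits and branching programs, respectively.

**Corollary 8 (Quadratic simulators).** *Quadratic simulators of size $n$ satisfy $\rho(F)\le(kn)^{O(\log k)}$. A bound polynomial in $k$ and $n$ holds for all of them if and only if $\mathrm{VP}=\mathrm{VBP}$ over $\mathbb R$.*

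The proof, in Appendix A, reads the incremental state equations as a circuit and a circuit as a state equation.

### 5.2 Poisson PDE

We now show that the gap occurs for the Poisson equation with conductivity $e^\theta$. In this subsection $k\ge4$ and $j=\lfloor k/2\rfloor$, and $c_k$ denotes constants depending only on $k$. The lower bounds rest on the harmonic mean, which is the flux through a one-dimensional conductor.

**Lemma 9 (Derivatives of the harmonic mean).** *Let $\mu$ be a probability measure and $q(\theta)=1/\int e^{-\theta}d\mu$. Let $V\subset L^\infty(\mu)$ be an $n$-dimensional space containing the constants, with the $L^2$ inner product. Suppose that products of $k$ elements of $V$ span at most $kn$ dimensions, and let $F_V$ be the restriction of $D^kq(0)$ to $V^k$. Then $w(F_V)\le c_kn$, while the $j$th unfolding of $F_V$ has at least $n^j/j!-c_kn^{j-1}$ singular values of size at least one.*

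*Proof.* The Faà di Bruno formula gives a sum over set partitions $\pi$ of $\{1,\dots,k\}$:

$$D^kq(0)(\theta_1,\dots,\theta_k)=\sum_\pi(-1)^{k+|\pi|}|\pi|!\prod_{I\in\pi}\int\prod_{i\in I}\theta_i\,d\mu. \tag{5}$$

At a given edge, the term $\pi$ has rank at most $(kn)^\chi$, where $\chi$ is the number of blocks meeting both sides. Permuting the slots of a term does not change its polynomial. We can make its blocks consecutive intervals, so that $\chi\le1$ at every edge. This bounds the width.

Now let $k=2j$ and consider the middle edge of (5) itself. The partitions with $\chi=j$ are the perfect matchings between the two sides. Their contributions sum to $(-1)^j(j!)^2$ times the orthogonal projector onto $\operatorname{Sym}^jV$. The other terms have total rank at most $c_kn^{j-1}$.

On the intersection of $\operatorname{Sym}^jV$ with the kernel of their sum, the unfolding acts as $(-1)^j(j!)^2$ times the identity. This intersection has the required dimension.

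For $k=2j+1$, put the constant function $1$, a unit vector, in the last slot. Since $q(\theta+t)=e^tq(\theta)$ for constant $t$, this yields $D^{2j}q(0)$, and the even case applies. ∎

Consider first a connected graph with $n$ edges and conductances $e^{\theta_e}$. Two terminals are held at potentials $0$ and $1$, the output $q$ is the total current, and $C$ is invertible.

**Theorem 10 (Discrete Poisson equation).** *At every $\theta_0$ we have $\rho(F)\le2(k+2)^2n^2$, and $\rho(F)\le12n$ if $k=4$. If a simple path of $\ell$ edges joins the terminals, then for almost every $\theta_0$,*

$$r(F)\ge\ell^j/j!-c_k\ell^{j-1}.$$

On a square or cubic grid with terminals at opposite corners, a serpentine path has $\ell$ proportional to $n$. There $r(F)$ has order $n^{\lfloor k/2\rfloor}$, the largest order possible for a scalar output.

*Proof.* Let $u$ hold the node potentials, let $y_0$ be the resulting potential drops along the edges, and put $\Theta=\operatorname{diag}(Cx)$. Introduce unknowns $y_t=\Theta y_{t-1}$ for $1\le t\le k$. Through order $k$ in $x$, the edge currents are

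$$\operatorname{diag}(e^{\theta_0})\sum_{t=0}^ky_t/t!.$$

Kirchhoff's law and the output are linear in these unknowns. We obtain a system as in Theorem 7 with at most $n+1+kn\le(k+2)n$ unknowns. It is invertible at $x=0$ and has the same $k$th derivative as $f$. Theorem 7 and Proposition 5 give the upper bounds.

For the lower bound, put $\kappa_e=e^{\theta_e}$. The current is a rational function of $\kappa$. It is regular at every $\kappa\ge0$ whose support is a connected spanning subgraph. Since $\partial_{\theta_e}=\kappa_e\partial_{\kappa_e}$, the same holds for the entries of $D^kq$.

Evaluate these entries at the indicator of a spanning tree containing the path. On that tree the current is $1/\sum_{e\in\text{path}}\kappa_e^{-1}$. Lemma 9 with $V=\mathbb R^\ell$ supplies a nonzero minor of the stated size. This minor is a nonzero rational function of $\kappa$, so it is nonzero almost everywhere. Composing with the invertible $C$ preserves ranks. ∎

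The gap persists for approximation in infinite dimensions. Let

$$-(e^\theta u')'=0\ \text{ on }(0,1),\qquad u(0)=0,\quad u(1)=1,$$

with flux $q=e^\theta u'=1/\int_0^1e^{-\theta}$. Take $X=L^2(0,1)$ and $\theta_0=0$. Let $C$ multiply the Fourier modes of frequency $\nu$ by $e^{-\alpha|\nu|}$, where $\alpha>0$.

**Theorem 11 (Rank–error laws for the Poisson flux).** *As $r\to\infty$, with constants depending on $k$ and $\alpha$,*

$$\inf_{r(T)\le r}\|T-F\|=\exp\!\big(-\Theta(r^{1/\lfloor k/2\rfloor})\big),\qquad \inf_{r(T)\le r}\Phi(T)\le\exp\!\big(-\Omega(r^{1/2})\big).$$

*For $k=4$, the second bound improves to $\exp(-\Omega(r))$.*

The proof, in Appendix A, applies Lemma 9 to trigonometric polynomials. The power of $r$ deteriorates with the order for the tensor, but not for the loss. For $k=4$ and every $k\ge6$, no bound on $\|T-F\|$ can capture the rate attainable by T4S on this problem.

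## 6 Fitting at order four

Tensors with bounded tensor train ranks form a closed set. Best Hilbert–Schmidt approximations therefore exist, and successive SVDs find quasi-optimal ones in polynomial time (Oseledets, 2011). We show that neither property carries over to the probe loss. Throughout, $k=4$, $M=1$, and only $r_2$ is constrained.

Both results use a lemma that lets us compute $\operatorname{sq}$ modulo prescribed quadratic forms. It is an elementary instance of the principle that forms of high rank behave like independent variables (Ananyan and Hochster, 2020).

**Lemma 12 (Working modulo quadratic forms).** *Let $p_0$ be a quartic form and $\phi_1,\dots,\phi_s$ linearly independent quadratic forms on $\mathbb R^N$. Let $d>r(N+r)$, and for $z_1,\dots,z_s\in\mathbb R^d$ put*

$$p(x,z)=p_0(x)+\sum_{i=1}^s\phi_i(x)|z_i|^2.$$

*Then $\operatorname{sq}(p)\le r$ if and only if $r\ge2s$ and $\operatorname{sq}(p_0+h)\le r-2s$ for some quartic form $h$ in the ideal $(\phi_1,\dots,\phi_s)$.*

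*Proof.* If $h=\sum_i\phi_ih_i$ with quadratic $h_i$, then $p=p_0+h+\sum_i\phi_i\,(|z_i|^2-h_i)$. Each product costs two signed squares, which proves sufficiency.

For necessity, write $p=[Q,Q]$, where $[\cdot,\cdot]$ is a nondegenerate symmetric form on $\mathbb R^r$ and $Q$ is a quadratic map. Split $Q=a(x)+b(x,z)+c(z)$ by degree in $z$. Comparing degrees gives

$$[a,a]=p_0,\qquad 2[a,c]+[b,b]=\sum_i\phi_i|z_i|^2,\qquad [c,c]=0. \tag{6}$$

Let $c(y,z)$ be the polarization of $c$. The coefficient of $t^2$ in $[c(y+tz),c(y+tz)]=0$ gives

$$[c(y),c(z)]=-2[c(y,z),c(y,z)]. \tag{7}$$

Choose at most $r$ points $y_\nu$ such that the $c(y_\nu)$ span all values of $c$. The conditions $b(\cdot,z)=0$ and $c(y_\nu,z)=0$ amount to at most $rN+r^2<d$ linear equations in $z$. For each $i$, they therefore have a unit solution $z^{(i)}$ supported in the $i$th block.

Put $e_i=2c(z^{(i)})$. By (7), $e_i$ is orthogonal to all values of $c$, so $[e_i,e_l]=0$ for all $i,l$. By (6), $[a,e_i]=\phi_i$, so the $e_i$ are linearly independent. Their span $E$ is thus totally isotropic of dimension $s$. It follows that $r\ge2s$ and that the form has rank $r-2s$ on $E^\perp$.

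Choose $e_i^*$ with $[e_i^*,e_l]=\delta_{il}$. The quadratic map $\tilde a=a-\sum_i\phi_ie_i^*$ takes values in $E^\perp$, so $\operatorname{sq}([\tilde a,\tilde a])\le r-2s$. Finally, $[\tilde a,\tilde a]-p_0$ lies in the ideal. ∎

**Theorem 13 (A fitting problem without a minimizer).** *Let*

$$p=x_1^2|z_1|^2+x_2^2|z_2|^2-2x_1x_2|z_3|^2,\qquad z_i\in\mathbb R^{36}.$$

*For $r\in\{3,4,5\}$, the infimum of $\Phi$ over the closed set $\{r_2(T)\le r\}$ is zero and is not attained. Every minimizing sequence tends to infinity in norm.*

*Proof.* Lemma 12 with $p_0=0$, $N=2$, $s=3$ and $r=5$ shows that $\operatorname{sq}(p)>5$. By Proposition 5, the set contains no zero of $\Phi$. On the other hand, for $t\ne0$,

$$\frac{(x_1^2+t|z_2|^2)(x_2^2+t|z_1|^2)-(x_1x_2+t|z_3|^2)^2}{t}=p+t\big(|z_1|^2|z_2|^2-|z_3|^4\big)$$

is a sum of three signed squares. The associated balanced tensor has $r_2\le3$, and its loss is $O(t^2)$ by Lemma 2. A bounded subsequence of a minimizing sequence would accumulate at a zero of $\Phi$ in the set. ∎

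**Theorem 14 (Hardness of exact fitting).** *Given all entries of a rational symmetric tensor $F$ of order four and an integer $r$, it is NP-hard to decide whether some $T$ with $r_2(T)\le r$ has $\Phi(T)=0$.*

*Proof.* We reduce from vertex cover, which is NP-complete (Karp, 1972). Given a simple graph and an integer $\tau$, let $G$ be three disjoint copies of the graph. The cover number of $G$ is at most $3\tau$ for a positive instance and at least $3\tau+3$ otherwise.

Use a variable $x_0$, a variable $x_v$ for each vertex of $G$, and a variable $y_e$ for each edge. Put

$$\psi=\sum_{e=uv}x_ux_vy_e,\qquad p_0=2x_0\psi.$$

Let $\phi_1,\dots,\phi_s$ be the quadratic monomials in $y$, and let $r=2s+3\tau+2$. Form $p$ as in Lemma 12 with the smallest admissible $d$. Its tensor has polynomial size. By Proposition 5 and Lemma 12, zero loss is attainable exactly when

$$\operatorname{sq}(p_0+h)\le3\tau+2 \tag{8}$$

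for some quartic $h$ all of whose monomials have degree at least two in $y$.

*A small cover gives (8).* If $U$ is a cover with $|U|\le3\tau$, write $\psi=\sum_{u\in U}x_uq_u$ with each $q_u$ bilinear in $x$ and $y$. Then

$$p_0+\sum_{u\in U}q_u^2=\sum_{u\in U}(x_0x_u+q_u)^2-x_0^2\sum_{u\in U}x_u^2.$$

This proves (8) with $h=\sum_uq_u^2$.

*Condition (8) gives a small cover.* Write $p_0+h=\sum_a\pm(q_a+x_0\ell_a+\gamma_ax_0^2)^2$, with at most $3\tau+2$ terms and with $q_a,\ell_a$ free of $x_0$. Comparing coefficients of $x_0$ gives

$$2\psi+h_1=2\sum_a\pm\ell_aq_a,$$

where every monomial of $h_1$ has degree at least two in $y$. So $2\psi+h_1$ vanishes on the common kernel of the $\ell_a$.

Give $x_v$ a weight $\eta_v\in(0,1)$ and $y_{uv}$ the weight $5-\eta_u-\eta_v$, choosing the $\eta_v$ so that all weights are distinct. Each monomial of $\psi$ has weight $5$, and each monomial of $h_1$ has weight above $6$.

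Row reduce the equations $\ell_a=0$, ordering the variables by increasing weight. This expresses at most $3\tau+2$ pivot variables as combinations of nonpivot variables of larger weight. After substitution, $2\psi+h_1$ vanishes identically.

Every monomial containing a pivot has been replaced by terms of strictly larger weight. A monomial $x_ux_vy_e$ containing no pivot would therefore survive. Hence the pivots meet every triple $\{x_u,x_v,y_e\}$. Replacing each pivot $y_e$ by an endpoint of $e$ gives a cover of size at most $3\tau+2$, so the instance is positive. ∎

A quasi-optimal algorithm must return zero loss whenever zero loss is attainable. Unless P = NP, the probe loss thus has no polynomial-time analogue of T3-SVD, with any finite quasi-optimality factor.

## 7 Conclusion

From order four on, the rank required by the T4S loss can be far below that of the derivative tensor. It is governed by the branching program width of the Taylor term, and can be small even when the derivative has high rank and the covariance spectrum does not decay. As (1) shows, a fitted train need not approximate the derivative tensor. Mixed derivatives should therefore be obtained by differentiating $p_T$, since contracting $T$ with distinct vectors can give the wrong answer at zero loss.

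The results suggest two variants of the loss. The first replaces the $k$ reverse probes of $T$ by their mean. By (3), this loss lies between $\Phi_0$ and $2\Phi_0$, so it vanishes at rank $w(F)$ and attains the better rates of Theorem 6.

The second adds, for each $j$, probes with one Gaussian direction in the first $j$ slots and an independent one in the rest. Applying (3) to each direction extends Proposition 3 to all edges, so this loss again requires the ranks of $F$. Each added probe costs $O(k^2)$ linearized solves (Alger et al., 2026, Section 4.6).

Our upper bounds show that low-rank fits exist. They do not show that Riemannian optimization with rank continuation finds them. Theorems 13 and 14 are worst-case statements, proved only at order four. It remains open whether the $n^2$ in Theorem 10 is necessary for $k\ge5$, and whether the targets without a minimizer can have positive measure.

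## Appendix A. Additional proofs

**Proof of Theorem 6.** Constants $c>0$ depend only on $k$ and $\beta$.

*Upper bounds.* Let $\Pi_a$ project onto the coordinates $2^a\le i<2^{a+1}$, for $a\ge0$. By symmetry,

$$p(x)=\sum_{a_1\le\dots\le a_k}m_a\,F(\Pi_{a_1}x,\dots,\Pi_{a_k}x),\qquad 1\le m_a\le k!.$$

Let $S$ be the sum of the tensors $m_aF(\Pi_{a_1}\cdot,\dots,\Pi_{a_k}\cdot)$ over the sorted tuples with $|a|=a_1+\dots+a_k\le L$.

We have $\mathbb E|C\Pi_ag|^2\le2^{-2\sigma a}$. By Hölder's inequality and the equivalence of Gaussian moments, the term with index $a$ has $L^2$ norm at most $c\,2^{-\sigma|a|}$. Summing over $|a|>L$ gives

$$\Phi_0(S)^{1/2}\le c\,(L+1)^{k-1}2^{-\sigma L}.$$

Each retained tuple is sorted, so $a_1+\dots+a_j\le jL/k$. Counting the nonzero rows of the $j$th unfolding gives $r_j(S)\le(L+1)^j2^{jL/k}$.

The symmetrization $T$ of $S$ has $r_j(T)\le(L+1)^j2^L$ by the same count, and $\Phi(T)\le2\Phi_0(S)$. Taking the least $L$ with $2\Phi_0(S)\le\epsilon^2$ proves both upper bounds.

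*Lower bounds.* Take $B(x_1,\dots,x_k)=\operatorname{Sym}(x_1\otimes\dots\otimes x_k)$, and let $r_j(T)\le r$ with $r\ge1$.

The map $T_1(g)$ factors through edge $j$, so it has rank at most $r$. On the other hand,

$$\|F_1(g)v\|\ge k^{-1/2}|Cg|^{k-1}|Cv|.$$

The Eckart–Young theorem gives $\Phi(T)\ge c\sum_{i>r}i^{-2\beta}\ge c\,r^{-2\sigma}$.

Next let $n=\lceil(2k!\,r)^{1/j}\rceil$, and restrict $T$ and $F$, as linear maps, to $\operatorname{Sym}^k\mathbb R^n$. The restriction of $T$ has rank at most $rn^{k-j}\le n^k/(2k!)$. That of $F$ has at least $n^k/k!$ singular values, each at least $n^{-k\beta}$. By (3) and Eckart–Young,

$$\Phi_0(T)\ge\tfrac12n^{k-2k\beta}\ge c\,r^{-2\sigma k/j}.\qquad∎$$

**Proof of Corollary 8.** We use the depth reduction theorem (Hyafil, 1979; Valiant et al., 1983). It states that a polynomial of degree $k\ge2$ with a circuit of size $s$ has a formula, and hence a branching program, of size $(sk)^{O(\log k)}$. A branching program with $s$ vertices is a triangular linear state equation with $s$ unknowns. By Theorem 7, its homogeneous components have width at most $s$.

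Let $z_i(x)$ be the degree $i$ Taylor term of $(\theta,u)$, and let $R_2$ be the bilinear part of the residual. The term $z_1$ is linear in $x$. For $i\ge2$, the parameter component of $z_i$ is zero and its state component is

$$-(\partial_uR)^{-1}\sum_{t=1}^{i-1}R_2(z_t,z_{i-t}).$$

So $p$ has a circuit of size polynomial in $k$ and $n$. Depth reduction and Theorem 4 give the first claim.

Suppose that no polynomial bound on $\rho$ holds. For each $t$, choose a simulator and an order with $k+n\le t$ that maximize $\rho$. Their Taylor terms form a family in VP. By Theorem 4 its width is not polynomially bounded, so it is not in VBP.

Conversely, a circuit is a quadratic simulator with one unknown per gate and a unit triangular $\partial_uR$. Take $\theta_0=0$ and $C=I$, so that the Taylor terms are the homogeneous components of its output. Since $w\le\rho$, a polynomial bound on $\rho$ gives polynomial-size branching programs for all components of a VP family, and hence for their sum. ∎

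**Proof of Theorem 11.** Let $V$ be the real trigonometric polynomials of degree at most $L$, and let $\Pi$ be the orthogonal projector onto $V$. Then $n=2L+1$, and products of $k$ elements of $V$ span $2kL+1\le kn$ dimensions. Lemma 9 therefore applies.

*The tensor.* Given $r$, choose $L=O(r^{1/j})$ so that the count in Lemma 9 exceeds $r$. If $r(T)\le r$, then $T'=T(C^{-1}\cdot,\dots,C^{-1}\cdot)$ on $V^k$ also has ranks at most $r$. Hence

$$1\le\|T'-F_V\|_{\rm HS}\le n^{k/2}\|T'-F_V\|\le n^{k/2}e^{\alpha kL}\|T-F\|.$$

This is the lower bound. For the upper bound, (5) gives

$$|D^kq(0)(\theta_1,\dots,\theta_k)|\le c_k\prod_i\|\theta_i\|_\infty. \tag{9}$$

The operators $C$ and $C\Pi$ are uniformly bounded from $L^2$ to $L^\infty$, and $C(I-\Pi)$ has norm $O(e^{-\alpha L})$ between these spaces. So $F(\Pi\cdot,\dots,\Pi\cdot)$ is within $O(e^{-\alpha L})$ of $F$. Its ranks are at most $n^j$.

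*The loss.* Lemma 9 and Theorem 4 give a balanced tensor $T_V$ with the polynomial of $F_V$ and $r(T_V)=O(n^2)$. For $k=4$, Proposition 5 gives $r(T_V)=O(n)$.

The tensor $T=T_V(C\Pi\cdot,\dots,C\Pi\cdot)$ is balanced, has no larger ranks, and satisfies $p_T(x)=p(\Pi x)$. Summing over Fourier modes gives

$$\big(\mathbb E\|C(I-\Pi)g\|_\infty^{2k}\big)^{1/2k}=O(e^{-\alpha L}),$$

and shows that the same moments of $\|Cg\|_\infty$ and $\|C\Pi g\|_\infty$ are bounded. By Lemma 2, (9) and Hölder's inequality,

$$\Phi(T)\le2\,\mathbb E|p(g)-p(\Pi g)|^2=O(e^{-2\alpha L}).$$

Take $L$ proportional to $r^{1/2}$, or to $r$ when $k=4$. ∎
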